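# The Weak Identification Boundary of One-Sample and Two-Sample Instrumented Difference-in-Differences with Many Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumented difference-in-differences (DID) estimates a causal effect by dividing a DID in outcome by a DID in exposure. Its reliability is judged by a concentration parameter $\kappa^2$. We determine how large $\kappa^2$ must be when the design is valid only within $k$ covariate strata. We assume a bounded outcome, a common effect and overlap. The stratum sizes, the probabilities of the four instrument-by-time cells and the signs of the exposure DIDs are unknown. For $\kappa^2$ up to a small constant multiple of the sample size $n$, we find the minimax risk up to constants. Consistent estimation is possible if and only if $\kappa^2\gg k^{7/8}\min(n,k)^{1/16}$.

For two samples whose cell probabilities may differ, we find the boundary for every pair of sample sizes. At a fixed small instrument strength, one sample needs $n\gg k^{14/15}$ and two equal samples need $n\gg k^{22/23}$. If the larger sample has at least $k$ observations, the smaller needs only $n\gg k^{3/4}$. Consequently, being able to detect trend relevance from the exposure sample is neither necessary nor sufficient for estimating the effect.

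## 1 Introduction

An instrument is often credible only among people who share the same covariates. This is also true in the instrumented DID design of Ye et al. (2020), where a binary instrument shifts the trend in exposure and may have a time-invariant direct effect on the outcome. Ye et al. identify the effect within covariate levels and, without covariates, extend the design to separate exposure and outcome samples. They measure identification strength by a concentration parameter $\kappa^2$, and advise checking that an estimate of it exceeds 10.

In claims and registry data, crossing provider, age and diagnosis can produce a very large number $k$ of strata. The direction of the exposure trend need not be the same in all of them. The usual benchmark for such problems comes from the literature on many instruments, where $\kappa^2/\sqrt k\to\infty$ is sufficient for consistency (Chao and Swanson, 2005) and also necessary (Mikusheva and Sun, 2022). Boot and Nibbering (2024) reach this benchmark with saturated covariates, assuming that every stratum has at least two observations at each instrument value. These results condition on the design. They do not say whether a procedure can exploit random sampling to learn from incomplete strata. In instrumented DID there are four cells to fill in each stratum, and eight when there are two samples.

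In this article we find how far any procedure can go. The model has a bounded outcome, a common effect, and cell probabilities that are unknown but satisfy overlap. We obtain the minimax risk in one sample and the exact boundary for consistency in two samples. Table 1 gives the consequences when the instrument strength is a fixed small constant.

**Table 1.** Necessary and sufficient sample sizes for consistent estimation.

| Design | Condition |
|---|---|
| One sample; nearly equal strata with exposure DIDs of equal magnitude | $n\gg k^{7/8}$ |
| One sample; arbitrary unknown strata | $n\gg k^{14/15}$ |
| Two samples of size $n$; arbitrary unknown strata | $n\gg k^{22/23}$ |
| Two samples of sizes $N\ge n$; arbitrary unknown strata | $\min(N,k)^{19}\,n^4\gg k^{22}$ |

The closest lower bound is that of Canonne et al. (2018). They show that testing conditional independence of two binary variables, given a covariate with $k$ levels, takes order $k^{6/7}$ observations at fixed separation. We use their device of hiding small informative strata among larger uninformative ones; see also Valiant (2011). Lower bounds from mixtures over nuisance parameters appear in Robins et al. (2009), and Aronow and Lopatto (2026) match moments under an unknown design. Zeng et al. (2024) study many discrete covariates without unmeasured confounding. Ye et al. (2021) and Schur et al. (2026) study two-sample estimation with many instruments.

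The main ingredient we add is a family of priors that behaves as if the signal were placed, after sampling, in the cell with the fewest observations. A weighted version couples two samples so that both can reveal their trends while concealing the ratio. To our knowledge, the resulting rates and the two-sample separation between detection and estimation are new.

Section 2 sets out the model. Sections 3 and 4 treat one and two samples. Section 5 gives a diagnostic with finite-sample guarantees and a limit on all diagnostics, and Section 6 discusses the scope of the results. All proofs are in the supplementary materials.

## 2 Instrumented DID with Many Strata: Setup, Causal Effect, Identification

We observe $n$ independent copies of $(T,Z,X,D,Y)$. The time $T$, instrument $Z$ and exposure $D$ are binary, the stratum $X$ lies in $\{1,\dots,k\}$, and $Y\in[0,1]$. Call $G=(T,Z)$ the *cell*, and give $g=(t,z)$ the sign $\sigma_g=(2t-1)(2z-1)$. Define

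$$
\delta_D(x)=\sum_g\sigma_gE(D\mid G=g,X=x),\qquad \delta_Y(x)=\sum_g\sigma_gE(Y\mid G=g,X=x).
$$

Let $D_t^{(z)}$ and $Y_t^{(d)}$ be potential exposures and outcomes. Besides consistency and positivity, Ye et al. (2020) assume the following, conditionally on $X$:

- (i) $T$ is independent of the potential variables given $Z$.
- (ii) $Z$ is independent of $(D_t^{(0)},D_t^{(1)},Y_1^{(0)}-Y_0^{(0)},Y_t^{(1)}-Y_t^{(0)};\ t=0,1)$.
- (iii) $D_t^{(1)}-D_t^{(0)}$ and $Y_t^{(1)}-Y_t^{(0)}$ are uncorrelated.
- (iv) The mean of $Y_t^{(1)}-Y_t^{(0)}$ does not depend on $t$.

Under *trend relevance*, $\delta_D(x)\ne0$, they show that $\delta_Y(x)/\delta_D(x)$ is the conditional average treatment effect. We consider the case where this effect is the same in all strata.

**Assumption 1** (common effect). There is $\beta\in[-1,1]$ with $\delta_Y(x)=\beta\delta_D(x)$ for all $x$.

**Assumption 2** (overlap). For a fixed $\Gamma>1$ and some positive probability vector $p$,
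$$\Gamma^{-1}\le 4P(X=x,G=g)/p_x\le\Gamma\quad\text{for all }x,g.$$

The constant $\Gamma$ may be arbitrarily close to one. Let $\mathcal P(s)$ be the class of laws that satisfy both assumptions for some $p$ with $\sum_xp_x\delta_D(x)^2\ge s$. We call $s$ the *strength* and write $\kappa^2=ns$. For $k=1$ and $s=\delta_D^2$, this has the order of the concentration parameter of Ye et al. whenever the first-stage residual variance is bounded away from zero.

The minimax risk of a class is
$$\mathcal R(\mathcal P)=\inf_{\hat\beta}\sup_{P\in\mathcal P}E|\hat\beta-\beta|.$$
We say that consistent estimation is possible if $\mathcal R\to0$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Gamma$. We write $\wedge$ for minimum, $\vee$ for maximum, and $a\gg b$ for $a/b\to\infty$.

The next proposition shows that the laws in our lower bounds obey the causal assumptions in full.

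**Proposition 1.** *Let $Y$ be binary and let Assumptions 1–2 hold with $0\le\beta<1$. Suppose that $P(D=Y=d\mid G,X)\ge\beta P(D=d\mid G,X)$ for $d=0,1$. Then the law is generated by binary potential outcomes satisfying (i)–(iv), with average effect $\beta$ in every stratum.*

Our lower bounds therefore also apply to the average treatment effect in any larger model that allows effect modification.

## 3 Estimation and Inference

### 3.1 Split-sample Wald estimator

Let $m_x$ be half the smallest of the four cell counts in stratum $x$, rounded down. Use the first $m_x$ observations in each cell to compute a sample DID of the exposure, $\hat\delta'(x)$. Use the next $m_x$ to compute sample DIDs $\hat\delta_Y(x)$ and $\hat\delta_D(x)$. For weights $h_x\in[0,1]$, put

$$
\hat A=\sum_xh_xm_x\hat\delta'(x)\hat\delta_Y(x),\qquad 
\hat B=\sum_xh_xm_x\hat\delta'(x)\hat\delta_D(x),\tag{1}
$$

omitting strata with $m_x=0$. Let $\hat\beta$ be $\hat A/\hat B$ truncated to $[-1,1]$, or zero if $\hat B=0$. This is a split-sample estimator in the sense of Angrist and Krueger (1995).

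### 3.2 Minimax theory

We first fix the stratum sizes and the magnitudes of the exposure DIDs. Let $\mathcal P(p,\gamma)$ contain the laws that satisfy Assumptions 1–2 with the given $p$ and have $|\delta_D(x)|=\gamma_x$ for all $x$. With $\lambda_x=np_x$, define

$$
\mathcal I=\sum_x\min\{\lambda_x\gamma_x^2,\ \lambda_x^2\gamma_x^4,\ \lambda_x^8\gamma_x^4\}.
$$

**Theorem 1.** *There is $\gamma_0>0$, depending only on $\Gamma$, such that for all $n,k,p$ and all nonzero $\gamma\in[0,\gamma_0]^k$,*
$$\mathcal R\{\mathcal P(p,\gamma)\}\asymp1\wedge\mathcal I^{-1/2}.$$
*The rate is attained by $\hat\beta$ with $h_x=1\wedge\{(1\vee\lambda_x)\gamma_x^2\}$.*

For equal strata and equal magnitudes, with $s=\gamma_x^2$,
$$\mathcal I=\min\{\kappa^2,\ \kappa^4/k,\ (n/k)^6\kappa^4/k\}.$$
The first term is the classical concentration parameter and the second gives the $\sqrt k$ benchmark. The third takes over as soon as $k>n$.

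In practice $p$ and $\gamma$ are unknown. The next theorem gives the risk in that case.

**Theorem 2.** *There is $s_0\in(0,1)$, depending only on $\Gamma$, such that for all $n,k$ and $0<s\le s_0$,*
$$
\mathcal R\{\mathcal P(s)\}\asymp1\wedge r_1,\qquad r_1=\frac1\kappa+\frac{(n\wedge k)^{1/2}k^7}{\kappa^{16}}.
$$
*The rate is attained, without knowledge of $s$, by $\hat\beta$ with $h_x=1$. In particular, consistent estimation is possible if and only if*
$$\kappa^2\gg k^{7/8}(n\wedge k)^{1/16}.\tag{2}$$

The estimator discards every stratum that lacks two observations in each cell, and these strata may contain nearly all the data. Theorems 1 and 2 show that no use of them can improve the rate.

To see why, note that a stratum with fewer than eight observations has a cell with at most one. A perturbation of random sign in that cell leaves no trace. Which cell this will be is not known before sampling. However, by correlating the cell probabilities with the cell means, a single prior can produce the same cancellation for all such count patterns (Lemma S2).

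The proofs are written for any even number $q$ of cells, half with each sign, with constants then depending on $q$. The general boundary is $k^{1-1/(2q)}(n\wedge k)^{1/(4q)}$. For the two-cell Wald ratio of a standard binary instrument, it is $k^{3/4}(n\wedge k)^{1/8}$.

## 4 Two-Sample Instrumented DID

Now suppose we have $n_a$ observations of $(G,X,Y)$ and, independently, $n_b$ observations of $(G,X,D)$. Define $\delta_Y$ from the first law and $\delta_D$ from the second. Let $\mathcal P_{\rm TS}(s)$ contain the pairs of laws that satisfy Assumption 1, satisfy Assumption 2 with a common $p$, and have $\sum_xp_x\delta_D(x)^2\ge s$. The cell probabilities may differ between the samples, as they would between a survey and a registry. Put

$$
N=n_a\vee n_b,\quad n=n_a\wedge n_b,\quad R=N/n,\quad u=Ns/k,\quad v=ns/k,
$$
$$
r_2^2=\frac{N\wedge k}{k}\cdot\frac{1}{ns\,(1\wedge v)^3(1\wedge u)^{20}}.
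$$

**Theorem 3.** *The following hold for all $n_a,n_b,k$ and $0<s\le s_0$.*

*(a) If $n_b\ge n_a$, then $\mathcal R\{\mathcal P_{\rm TS}(s)\}\asymp1\wedge r_2$.*

*(b) If $n_a>n_b$, the minimax risk over the subclass with $|\beta|\ge1/5$ has order $1\wedge r_2$. Over the whole class,*
$$c(1\wedge r_2)\le\mathcal R\{\mathcal P_{\rm TS}(s)\}\le C(1\wedge r_2)^{1/3}.$$

*In both cases, consistent estimation over $\mathcal P_{\rm TS}(s)$ is possible if and only if $r_2\to0$.*

For equal sample sizes the boundary is $\kappa^2\gg k^{11/12}(n\wedge k)^{1/24}$, which is polynomially larger than (2). When $u\ge1$, it is $ns\gg k^{3/4}$.

The estimator again has the form (1), but $\hat\delta'$ is taken from the *larger* sample, with ties going to the exposure sample. Thus, when the outcome sample is larger, the outcome trend supplies the weights on the strata.

Specifically, let $M_x$ be half the smallest cell count of stratum $x$ in the larger sample, rounded down. Let $m_x$ be the minimum of $M_x$ and the four counts in the smaller sample. Compute $\hat\delta'(x)$ from $M_x$ observations per cell, and $\hat\delta_Y(x)$ and $\hat\delta_D(x)$ from $m_x$ other observations per cell. With $\bar u=1\vee u$, use

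$$
h_x=h(M_x),\qquad h(M)=\left\{\frac{\bar u\wedge R}{(M\vee\bar u)\wedge R}\right\}^{3}.\tag{3}
$$

To make the counts independent, we apply this rule to the first $\mathrm{Poisson}(n_a/2)$ and $\mathrm{Poisson}(n_b/2)$ observations, and return zero if either sample runs out. For the last upper bound in (b), we also return zero when $\hat A$ is below a threshold given in Section S2.3.

## 5 Measure of Weak Identification

Return to one sample, with $h_x=1$. Define
$$\hat V=\sum_xm_x\hat\delta'(x)^2,\qquad F^*=\hat B/\hat V^{1/2},$$
with $F^*=0$ if $\hat V=0$. This statistic does not use the outcome. It is a split-sample analogue of the pretest of Mikusheva and Sun (2022). The confidence set below is of the split-sample Anderson–Rubin type (Dufour and Jasiak, 2001).

**Theorem 4.** *Let Assumptions 1–2 hold and let $0<s\le s_0$.*

*(a) The set $\{b:|\hat A-b\hat B|\le(8\hat V\log(2/\alpha))^{1/2}\}$ contains $\beta$ with probability at least $1-\alpha$. When $F^*\neq0$, it is an interval of half-length $\{8\log(2/\alpha)\}^{1/2}/|F^*|$. If $\delta_D\equiv0$, then $P(F^*>y)\le e^{-y^2/2}$ for $y>0$.*

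*(b) Under (2), $F^*\to\infty$ in probability and $1/F^*=O_p(r_1)$, uniformly over $\mathcal P(s)$.*

*(c) There is $c>0$ such that, if $\kappa^2\le ck^{7/8}(n\wedge k)^{1/16}$, every test of $\delta_D\equiv0$ against $\mathcal P(s)$ has worst-case error probabilities summing to at least $1/2$.*

In one sample, then, trend relevance becomes detectable at the same boundary at which the effect becomes estimable, and $F^*$ attains that boundary.

With two samples this equivalence fails in both directions. Fix $s$, let $k\to\infty$, and combine Theorems 3 and 4.

- If $n_a=n_b\asymp k^{0.95}$, then $F^*$ computed from the exposure sample diverges uniformly over $\mathcal P_{\rm TS}(s)$. Yet consistent estimation is impossible, since $14/15<0.95<22/23$.
- If $n_a\ge k$ and $n_b\asymp k^{0.8}$, then consistent estimation is possible. Yet no test based on the exposure sample alone can reliably detect trend relevance.

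## 6 Results and Discussion

We have located the weak identification boundary of instrumented DID for an unstructured finite covariate. The results do not conflict with the fixed-law asymptotics of Ye et al. (2020). They show that no fixed cutoff for $\kappa^2$ suffices as strata multiply, and that the feasibility of a two-sample analysis depends on both samples jointly.

The lower bounds use uncertainty about the cell probabilities and about the signs of the exposure DIDs. Knowledge of either, or a model linking the strata, changes the problem. We have not optimized constants, so the rates should not be read as numerical cutoffs. We have also not determined the exact rate near $\beta=0$ when the outcome sample is the larger, although the boundary for consistency is exact in that case too.

# Supplementary Materials

We write $q=4$ for the number of cells. The exponents $3,7,8,16,20$ in the main text are $q-1,\ 2q-1,\ 2q,\ 4q,\ 5q$. For one sample we put $N=n$, so that $u=\kappa^2/k$. Throughout, $\lambda_x=Np_x$, $\bar\lambda=1\vee\lambda$ and $\delta_x=\delta_D(x)$. Note that $|\delta_x|\le q/2$.

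## S1 Proof of Proposition 1

Fix a stratum, and write $\mu_D(g)$ and $\mu_Y(g)$ for its cell means. By hypothesis,
$$
\theta^*_g(d,y)=\frac{P(D=d,Y=y\mid g)-\beta P(D=d\mid g)1(y=d)}{1-\beta}
$$
is a probability distribution. Its exposure mean is $\mu_D(g)$. Its outcome mean is $\{\mu_Y(g)-\beta\mu_D(g)\}/(1-\beta)$, which has zero DID. This mean can therefore be written as
$$c_0+c_11(t=t_*)+c_21(z=z_*)$$
for some $t_*,z_*$ and $c_i\ge0$. The sum $c_0+c_1+c_2$ is its largest value, so is at most one.

Draw an individual's type independently of $(T,Z)$, as follows.

- With probability $\beta$, set $Y_t^{(d)}=d$ and draw each $D_t^{(z)}$ as Bernoulli with mean $\mu_D(t,z)$.
- Otherwise, let the array $(y_{tz})$ equal $1$, $1(t=t_*)$, $1(z=z_*)$ or $0$, with probabilities $c_0,c_1,c_2$ and the remainder. Set $Y_t^{(0)}=Y_t^{(1)}=y_{tZ}$, and draw $D_t^{(z)}$ from $\theta^*_{tz}$ conditional on the outcome $y_{tz}$.

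This reproduces the observed law, and (i) holds. In each array, $y_{1z}-y_{0z}$ is free of $z$, which gives (ii). The individual effect at both times is the indicator of the first type, which gives (iv) and average effect $\beta$. Both types have the same mean potential exposures, which gives (iii). ∎

## S2 Proofs of the Upper Bounds

### S2.1 A common risk bound

Let $\mathcal F$ be generated by the strata and cells of all observations used. For one sample put $M_x=m_x$. Define

$$
S=\sum_xh_xm_x\delta_x^2,\qquad W=\sum_{x:m_x\ge1}h_x^2m_x/M_x .
$$

Given $\mathcal F$, the variable $\hat\delta'(x)$ has mean $\iota\delta_x$, where $\iota=1$ if it uses exposures and $\iota=\beta$ if it uses outcomes. Its variance is at most $C/M_x$. It is independent of $\hat\delta_Y(x)$ and $\hat\delta_D(x)$, whose variances are at most $C/m_x$. Since $m_x\le M_x$ and $|\beta|\le|\iota|\le1$,

$$
\begin{aligned}
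E(\hat B\mid\mathcal F)&=\iota S,&\operatorname{Var}(\hat B\mid\mathcal F)&\le C(S+W),\\
E(\hat A\mid\mathcal F)&=\iota\beta S,&\operatorname{Var}(\hat A\mid\mathcal F)&\le C(\iota^2S+W).
\end{aligned}\tag{S1}
$$

Separating the cases in which $|\hat B-\iota S|$ is below and above $|\iota|S/2$ gives
$$|\iota|S\,|\hat\beta-\beta|\le2|\hat A-\beta\hat B|+4|\hat B-\iota S|.$$
Hence

$$
E(|\hat\beta-\beta|\mid\mathcal F)\le C(S+W)^{1/2}/(|\iota|S).\tag{S2}
$$

In each setting below we find numbers $S_0\le Cn$ and $W_0$ with

$$
P(S<cS_0)\le C/S_0,\qquad EW\le CW_0.\tag{S3}
$$

Put $r=(S_0+W_0)^{1/2}/S_0$. We may assume $r\le1$, since the loss is bounded. The right side of (S2) decreases in $S$, and $1/S_0\le r^2$. Jensen's inequality then gives

$$E|\hat\beta-\beta|\le Cr/|\iota|.\tag{S4}$$

We verify the first part of (S3) for Poisson subsamples of half the expected size. Such a subsample exceeds the available data with probability at most $2/n\le C/S_0$, which does not affect the bounds. In one sample, $S$ can only increase when observations are added, so the conclusion also holds for the full data.

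**Lemma S1.** *Let $U_1,\dots,U_q$ be independent Poisson variables with means of order $\lambda$. Let $j\in\{1,2\}$ and $K=\lfloor\min_gU_g/j\rfloor$. For suitable constants, the event $\mathcal E=\{c\bar\lambda\le K\le C\bar\lambda\}$ satisfies*
$$P(\mathcal E)\ge c(1\wedge\lambda)^{jq},\qquad P(\mathcal E^c)\le C/\bar\lambda.$$
*Also $EK\le C(\lambda\wedge\lambda^q)$, and $E(K^{-l};K\ge1)\le C\bar\lambda^{-l}$ for $1\le l\le q$.*

*Proof.* For $\lambda$ above a large constant, Chernoff's bound puts every $U_g$ within a factor of two of its mean, except with probability $Ce^{-c\lambda}$. This gives the claims about $\mathcal E$ and $K^{-l}$ in that range. For smaller $\lambda$, choose the constants so that $\mathcal E$ contains $\{U_1=\dots=U_q=j\}$, whose probability is at least $c\lambda^{jq}$. The bounds on $P(\mathcal E^c)$ and $K^{-l}$ are then trivial. The bound on $EK$ follows from $K\le U_1$ and $K\le\prod_gU_g$. ∎

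We use two further observations.

- **(A)** Suppose that $S\ge\sum_xa_x1(\mathcal E_x)$ for independent events, with $a_x\ge0$ and $a_xP(\mathcal E_x^c)\le C$. The variance of this sum is at most $C$ times its mean. By Chebyshev's inequality, the first part of (S3) holds whenever $\sum_xa_xP(\mathcal E_x)\ge cS_0$.
- **(B)** If $\sum_xp_x\delta_x^2\ge s$, then $\sum_x\lambda_x\delta_x^2\ge ku$. Strata with $\lambda_x<u/q^2$ contribute at most $ku/4$ to this sum.

### S2.2 Upper bounds in Theorems 1 and 2

Apply Lemma S1 with $j=2$, and (A) with $a_x=ch_x\bar\lambda_x\delta_x^2$. Then
$$\sum_xa_xP(\mathcal E_x)\ge c\sum_xh_x(\lambda_x\wedge\lambda_x^{2q})\delta_x^2.$$

For the weights in Theorem 1, the last sum equals $\mathcal I$. A union bound gives $P(m_x\ge1)\le C(1\wedge\lambda_x)^{2q}$. Since $h_x^2\le h_x\bar\lambda_x\gamma_x^2$, we have $EW\le C\mathcal I$. Take $S_0=W_0=\mathcal I$ in (S4).

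For Theorem 2, (B) allows $S_0=ku(1\wedge u)^{2q-1}$, and $W\le W_0=n\wedge k$. If $u\ge1$, then $W_0\le S_0=\kappa^2$ and $r\asymp1/\kappa$. If $u<1$, then $S_0\le W_0$ and $r\asymp(n\wedge k)^{1/2}/(ku^{2q})$. In both cases $r\le Cr_1$. ∎

### S2.3 Upper bounds in Theorem 3

Put $\varphi(y)=y\wedge y^q$ and $\omega=(\bar u\wedge R)^{q-1}/R^q$. The weight (3) is nonincreasing, is at most one, and satisfies
$$h(M)=\frac{\omega\,(M\vee\bar u)}{\varphi\{(M\vee\bar u)/R\}}\le\frac{\omega M}{\varphi(M/R)}.$$

*Signal.* Apply Lemma S1 with $(\lambda,j)=(\lambda_x,2)$ in the larger sample and $(\lambda_x/R,1)$ in the smaller. Let $\mathcal E_x$ be the intersection of the two events. On it, $m_x\ge c(1\vee\lambda_x/R)$ and $h(M_x)\ge ch(\bar\lambda_x)$. Thus (A) applies with $a_x=ch(\bar\lambda_x)(1\vee\lambda_x/R)\delta_x^2$.

When $\lambda_x\ge u/q^2$, we have $\bar\lambda_x\vee\bar u\le q^2\bar\lambda_x$. For these strata,
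$$
a_xP(\mathcal E_x)\ge ch(\bar\lambda_x)\varphi(\lambda_x/R)(1\wedge\lambda_x)^{2q}\delta_x^2
\ge c\,\omega\lambda_x(1\wedge\lambda_x)^{3q-1}\delta_x^2 .
$$
By (B), we may take $S_0=\omega ku(1\wedge u)^{3q-1}$, which is at most $ns$.

*Noise.* Bound $m_x$ by the smallest count in the smaller sample, which is independent of $M_x$. Using $h^2\le h$ and Lemma S1,
$$
E\left(\frac{h_x^2m_x}{M_x};M_x\ge1\right)\le C\omega E\left\{\frac{\varphi(\lambda_x/R)}{\varphi(M_x/R)};M_x\ge1\right\}\le C\omega(1\wedge\lambda_x).
$$
The last step holds because the ratio is at most $\lambda_x/M_x+(\lambda_x/M_x)^q$. So we may take $W_0=\omega(N\wedge k)$.

If $u<1$, then $\omega=(v/u)^q$ and $S_0\le W_0$, so $r^2\asymp(N\wedge k)/(k^2v^qu^{5q})$. If $u\ge1$, then $N\ge k$ and $W_0\le S_0=k\varphi(v)$. In both cases $r\asymp r_2$. Now (S4) gives the upper bounds in (a) and on the subclass in (b).

*The whole class in (b).* Here $\iota=\beta$. Put $S_1=r^{2/3}S_0$ and use the estimator $\hat\beta1(\hat A>S_1)$. Its error is
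$$|\beta|1(\hat A\le S_1)+|\hat\beta-\beta|1(\hat A>S_1).$$
Let $\zeta=(S_1+W)/S_1^2$, so that $E\zeta\le Cr^{2/3}$. Condition on $\mathcal F$ with $S\ge cS_0$.

If $\beta^2S\le2S_1$, the first term is at most $Cr^{1/3}$. Otherwise its conditional mean is at most $C\zeta$, by (S1) and Chebyshev's inequality.

If $\beta^2S\le S_1/2$, the second term likewise has conditional mean at most $C\zeta$. Otherwise (S2) bounds that mean by $C\{(S_0+W)/(S_0S_1)\}^{1/2}$, whose expectation is at most $Cr^{2/3}$. The risk is therefore at most $Cr^{1/3}$. ∎

### S2.4 Proof of Theorem 4(a) and (b)

Condition on $\mathcal F$ and on all $\hat\delta'(x)$. Then $\hat A-\beta\hat B$ has mean zero. It is a sum of independent terms, with $4m_x$ terms from stratum $x$, each ranging over an interval of length at most $2|\hat\delta'(x)|$. Hoeffding's inequality bounds its two-sided tail at $y$ by $2\exp\{-y^2/(8\hat V)\}$. If $\delta_D\equiv0$, the same argument applies to $\hat B$, with intervals half as long. This proves (a).

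Under (2), $r\le Cr_1\to0$, so (S1) and (S3) give $\hat B/S\to1$ in probability, uniformly. Also $E(\hat V\mid\mathcal F)\le C(S+W)$. Hence $\hat V^{1/2}/\hat B$ is positive with probability tending to one and is $O_p(r)$. This proves (b). ∎

## S3 Proofs of the Lower Bounds

### S3.1 Priors for one stratum

The response $o$ ranges over $\mathcal O=\{0,1\}^2$ in the one-sample design, and over $\mathcal O=\{0,1\}$ in each of two samples. Label the cells $1,\dots,q$, with $\sigma_1=1$.

Consider real arrays $\theta=(\theta_g(o))$ whose rows sum to one, and call $\sum_g\sigma_g\theta_g$ the *contrast* of the array. Let $\mathcal N$ be the affine space of arrays with zero contrast. It contains the uniform array $\theta^\circ$. For $a\in\mathbb R^{\mathcal O}$ with zero sum, let $a^{[g]}$ have $\sigma_ga$ in row $g$ and zeros elsewhere. If $\theta\in\mathcal N$, then $\theta+a^{[g]}$ has contrast $a$.

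For one sample put
$$e_\beta(d,y)=\{(2d-1)+\beta(2y-1)\}/2.$$
The contrast $\gamma e_\beta$ gives $(\delta_D,\delta_Y)=(\gamma,\beta\gamma)$. For a binary response put $e(o)=2o-1$. The contrast $\gamma e$ gives DID $\gamma$.

Let $\epsilon=(\Gamma-1)\wedge0.01$. Under a base measure $\nu$, let $\ell$ be uniform on $[1,1+\epsilon]^q$ and, independently, let $\theta$ be uniform on $\{\theta\in\mathcal N:\|\theta-\theta^\circ\|_\infty\le\epsilon\}$.

For a count array $\mathbf n=(\mathbf n_{go})$, let $|\mathbf n|$ be its total, $\alpha=(\alpha_g)$ its row sums, and $m(\mathbf n)=\min_g\alpha_g$. Powers and factorials of arrays are products over their entries.

**Lemma S2.** *There are $\eta_0\in(0,\epsilon]$ and functions $f_{a,w}(\ell,\theta)$, indexed by zero-sum $a$ with $\|a\|_\infty\le\eta_0$ and by $w=(w_0,w_1,w_2)$ with $w_0=1$ and $\|w-\mathbf 1\|_\infty\le\eta_0$, with the following properties. Write*
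$$J_{\mathbf n}(a,w)=\int\ell^\alpha(\theta+a^{[1]})^{\mathbf n}f_{a,w}\,d\nu.$$

*(a) We have $1/2\le f_{a,w}\le2$. The integral of $f_{a,w}$ over $\theta$ is free of $a$, is affine in $w$, and equals one when $w=\mathbf 1$.*

*(b) If $|\mathbf n|<3q$, then $J_{\mathbf n}(a,w)=w_{m(\mathbf n)}J_{\mathbf n}(a,\mathbf 1)$, and this is a polynomial in $a$ of degree at most $m(\mathbf n)$.*

*(c) For every $\mathbf n$, we have $J_{\mathbf n}\ge C^{-|\mathbf n|-1}$. Moreover, $J_{\mathbf n}$ and its first two derivatives in $(a,w)$ are bounded by $C^{|\mathbf n|+1}$.*

*Proof.* Let $\mathcal H$ be the space of functions $\sum_{|\alpha|<3q}\ell^\alpha\psi_\alpha(\theta)$, where each $\psi_\alpha$ is a polynomial function on $\mathcal N$ of degree less than $3q$. This representation is unique, and $\mathcal H$ is a finite-dimensional inner product space under $L^2(\nu)$.

For each $\alpha$ choose a cell $g(\alpha)$ that minimizes $\alpha_g$. Note that $\min_g\alpha_g\le2$. Translation by $a^{[g(\alpha)]}-a^{[1]}$ preserves $\mathcal N$. By the Riesz representation theorem, there is a unique $f_{a,w}\in\mathcal H$ such that

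$$
\int\ell^\alpha\psi(\theta)f_{a,w}\,d\nu=w_{\min_g\alpha_g}\int\ell^\alpha\psi(\theta+a^{[g(\alpha)]}-a^{[1]})\,d\nu\tag{S5}
$$

for all such $\alpha$ and $\psi$. Its coefficients in any basis are polynomials in $(a,w)$, and $f_{0,\mathbf 1}=1$. Hence $1/2\le f_{a,w}\le2$ on the support of $\nu$ when $\eta_0$ is small.

The integral of $f_{a,w}$ over $\theta$ is a polynomial in $\ell$ of degree less than $3q$. It is therefore determined by (S5) with $\psi=1$. This proves (a).

For (b), take $\psi(\theta)=(\theta+a^{[1]})^{\mathbf n}$ in (S5). This gives
$$J_{\mathbf n}(a,w)=w_{m(\mathbf n)}\int\ell^\alpha(\theta+a^{[g(\alpha)]})^{\mathbf n}\,d\nu,$$
and only $m(\mathbf n)$ factors of the integrand involve $a$.

For (c), all entries of $\theta+a^{[1]}$ lie in $[1/5,1]$, and $f_{a,w}$ has bounded derivatives. Differentiating the integrand twice produces at most $C(1+|\mathbf n|)^2$ terms, each bounded by $C^{|\mathbf n|+1}$. ∎

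We fix an $\eta_0$ that works for both response spaces.

A stratum with *scale* $\tau$, contrast $a$ and parameters $(\ell,\theta)$ has independent Poisson counts with means $\tau\ell_g(\theta+a^{[1]})_g(o)$. For $\tau\le100$, define a measure on $(\ell,\theta)$ by

$$
d\Pi_{\tau,a,w}=\Xi_\tau^{-1}e^{\tau\sum_g\ell_g}f_{a,w}\,d\nu,\qquad\Xi_\tau=\int e^{\tau\sum_g\ell_g}d\nu\in[1,C].
$$

By Lemma S2(a), its mass is at least $1/2$, is free of $a$, is affine in $w$, and equals one at $w=\mathbf 1$. The exponential factor cancels the one in the Poisson likelihood. The induced mass of the count array $\mathbf n$ is thus

$$
\frac{\tau^{|\mathbf n|}}{\Xi_\tau\,\mathbf n!}J_{\mathbf n}(a,w).\tag{S6}
$$

We use the squared Hellinger distance $H^2=\sum(\sqrt P-\sqrt Q)^2$. It is subadditive over products, is jointly convex, and is at most the $\chi^2$ divergence. Total variation is at most $H$.

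Call a stratum *plain* if $\ell=\mathbf 1$ and $\theta=\theta^\circ$. For plain strata with a common scale $\tau$ of any size and contrasts $a,a'$, the Hellinger formula for Poisson laws gives

$$H^2\le C\tau\|a-a'\|^2.\tag{S7}$$

### S3.2 Reduction to Poisson counts

Normalizing the Poisson means across all strata gives a law that satisfies Assumption 2 with $p_x=\tau_x/\sum_y\tau_y$. For two samples we always use scale $\tau_x$ in the larger and $\tau_x/R$ in the smaller, so $p$ is common to both.

**Lemma S3.** *Consider two priors under which $\sum_x\tau_x\ge100N$ always. Suppose prior $i$ gives probability at least $0.9$ to a class $\mathcal P_i$, for $i=0,1$, and the two mixture laws of the counts have $H^2\le0.01$. Then every test of $\mathcal P_0$ against $\mathcal P_1$, at the original sample sizes, has worst-case error probabilities summing to at least $1/2$. If the effect equals $\beta_i$ on $\mathcal P_i$, the minimax risk over their union is at least $|\beta_1-\beta_0|/8$.*

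*Proof.* By Chebyshev's inequality, the Poisson totals reach the required sample sizes except with probability at most $0.02$. When they do, random subsamples of those sizes are i.i.d. from the normalized laws, and we can apply the test to them.

Any test between the mixtures has error probabilities summing to at least $0.9$. Subtracting $2(0.1+0.02)$ for the exceptional events leaves more than $1/2$. For the last claim, apply this to the test that selects the $\beta_i$ nearer to the estimate. ∎

All arrays used below are within $0.02$ of uniform, and all effects lie in $[0,1/3]$. Proposition 1 therefore applies. For two samples, apply it with $D$ and $Y$ independent within cells.

Some strata in the proofs of Theorems 2 and 3 have $\delta_x=0$. The bounds remain true if trend relevance is required in every stratum. Indeed, perturb one cell of each such stratum so that $(\delta_D,\delta_Y)=(\varsigma,\beta\varsigma)$. This does not reduce the strength, and its effect on the sample distribution vanishes uniformly as $\varsigma\to0$.

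### S3.3 Lower bound in Theorem 1

Take $\gamma_0=\eta_0$ and $\tau_x=100\lambda_x$. We compare $\beta=0$ with $\beta=\eta\le1/3$. Give stratum $x$ the contrast $a=\xi_x\gamma_xe_\beta$, where the $\xi_x$ are independent uniform signs. We bound the distance for one stratum and drop the subscript $x$.

*If $\lambda\le1$*, draw $(\ell,\theta)$ from $\Pi_{\tau,a,\mathbf 1}$. Averaging over $\xi$ replaces $J_{\mathbf n}$ in (S6) by its even part in $a$. For $|\mathbf n|<2q$ we have $m(\mathbf n)\le1$, so the even part is constant by Lemma S2(b).

For other $\mathbf n$, the even part has zero gradient at the origin. By Lemma S2(c), its values at $\gamma e_\eta$ and $\gamma e_0$ differ by at most $C^{|\mathbf n|}\gamma^2\eta$. Consequently
$$
\chi^2\le\gamma^4\eta^2\sum_{|\mathbf n|\ge2q}\frac{(C\tau)^{|\mathbf n|}}{\mathbf n!}\le C\lambda^{2q}\gamma^4\eta^2.
$$

*If $\lambda>1$*, make the stratum plain. Convexity and (S7) give $H^2\le C\lambda\gamma^2\eta^2$. When $\lambda\gamma^2\le1$ we improve this as follows.

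Relative to contrast zero, the likelihood ratio is $L_a=\prod_{i\le K}\{1+4a(o_i)\}$, where $K\sim\mathrm{Poisson}(\tau)$ is the count in cell 1. Put $\bar L_\beta=(L_{\gamma e_\beta}+L_{-\gamma e_\beta})/2$ and $\varrho=(1-4\gamma^2)^{-1/2}$. The arithmetic-geometric mean inequality gives $\bar L_0\ge\varrho^{-K}$. With expectations taken under contrast zero,
$$
E(\varrho^KL_aL_{a'})=\exp\{\tau(\varrho-1)+4\tau\varrho\langle a,a'\rangle\},\qquad\langle e_\beta,e_{\beta'}\rangle=1+\beta\beta'.
$$
Put $y=4\tau\varrho\gamma^2$. Both $y$ and $\tau(\varrho-1)$ are bounded by a constant, so
$$
\chi^2\le E\{\varrho^K(\bar L_\eta-\bar L_0)^2\}=e^{\tau(\varrho-1)}\{\cosh(y+y\eta^2)-\cosh y\}\le C\lambda^2\gamma^4\eta^2.
$$

Summing over strata gives $H^2\le C\eta^2\mathcal I$. Both priors are supported on $\mathcal P(p,\gamma)$. Apply Lemma S3 with $\eta=c(1\wedge\mathcal I^{-1/2})$. ∎

### S3.4 Lower bounds in Theorems 2 and 4(c)

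Put $\Lambda=4440/\eta_0^2$ and $s_0=1/\Lambda$. Let $k_0$ be a large absolute constant. We again compare $\beta=0$ with $\beta=\eta\le1/3$.

First make all strata plain, with scale $100n/k$ and contrast $\sqrt s\,e_\beta$. By (S7), $H^2\le C\kappa^2\eta^2$, so the risk is at least $c(1\wedge\kappa^{-1})$. Since $r_1\le\kappa^{-1}(1+u^{1/2-2q})$, this proves Theorem 2 when $\Lambda u\ge1$. It also covers $k\le k_0$, because then either $\kappa\le1$ or $u\ge1/k_0$.

Now suppose $k>k_0$ and $\tau=\Lambda u<1$. Make stratum $k$ plain, with scale $100N$ and contrast zero. Put $\pi_0=(N\wedge k)/(2k)$, and generate the other strata independently.

- With probability $\pi_0$, the stratum is a *decoy*. It has scale one, contrast zero and prior $\Pi_{1,0,\mathbf 1}$.
- Otherwise it is *active*. It has scale $\tau$, contrast $a=\xi\eta_0e_\beta$ for a uniform sign $\xi$, and prior $\Pi_{\tau,a,\mathbf 1}$.

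*Membership in the class.* We use only two facts: each of these strata is active with probability at least $1/8$, and active strata have $|\delta_x|\ge\eta_0/2$. By Markov's and Chebyshev's inequalities, with probability at least $0.9$ there are at most $10N$ decoys and at least $k/10$ active strata. Since $k\tau=\Lambda Ns\le N$, on this event

$$
\sum_xp_x\delta_x^2\ge\frac{(k/10)\,\tau\,\eta_0^2/4}{111N}=s.\tag{S8}
$$

*Distance.* By (S6) and Lemma S2(b), count arrays with $|\mathbf n|<2q$ have the same probability under both hypotheses. For other arrays, the probabilities differ by at most $\eta(C\tau)^{|\mathbf n|}/\mathbf n!$. The decoys give each such array probability at least $\pi_0C^{-|\mathbf n|}/\mathbf n!$. Therefore

$$
H^2\le\frac{k\eta^2}{\pi_0}\sum_{|\mathbf n|\ge2q}\frac{(C\tau^2)^{|\mathbf n|}}{\mathbf n!}\le C\eta^2\frac{k^2u^{4q}}{n\wedge k}.\tag{S9}
$$

Lemma S3 now supplies the second term of $r_1$, which completes the proof of Theorem 2.

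For Theorem 4(c), the hypothesis on $\kappa^2$ implies $\Lambda u<1$ when $c$ is small. If $k>k_0$, compare the prior above at $\beta=0$ with the same construction using $a=0$ throughout. The argument for (S9) applies without the factor $\eta^2$, and gives $H^2\le Cc^{4q}$. If $k\le k_0$, compare plain strata with contrasts $\sqrt s\,e_0$ and zero. Then $H^2\le C\kappa^2\le Cck_0$. In either case Lemma S3 applies for small $c$. ∎

### S3.5 Lower bound in Theorem 3

For $\gamma\le\eta_0$, put $(\gamma_1,\gamma_2)=(\gamma/4,\gamma)$ if $n_a>n_b$, and $(\gamma_1,\gamma_2)=(\gamma,\gamma/4)$ otherwise. A stratum with label $\xi\in\{-1,0,1\}$ has contrast $\xi\gamma_1e$ in the larger sample and $\xi\gamma_2e/\rho$ in the smaller.

We compare $\rho=1$ with $\rho=1+\eta$, where $\eta\le\eta_0/3$. The effect is $\rho/4$ or $1/(4\rho)$, according to which sample is larger. Thus the two effects lie in $[1/5,1/3]$ and differ by at least $\eta/5$. A stratum is now called active if $\xi\ne0$, and then $|\delta_x|\ge\gamma/2$.

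**Case 1: $\Lambda v\ge1$ or $k\le k_0$.** Use plain strata with $\tau_x=100N/k$, $\xi=1$ and $\gamma=2\sqrt s$. Only the smaller sample changes with $\rho$, so $H^2\le Cns\eta^2$ by (S7). The risk is at least $c\{1\wedge(ns)^{-1/2}\}$. This suffices, because $r_2^2\le(ns)^{-1}(1\wedge v)^{1-6q}$, and either $v\ge c$ or $ns\le1$.

In the remaining cases $k>k_0$. We take $\gamma=\eta_0$ and $\tau=\Lambda u$, and make stratum $k$ plain with scale $100N$ and contrast zero.

**Case 2: $\Lambda v<1\le\Lambda u$.** Give every other stratum scale $\tau$ and label $\xi=1$. Make it plain in the larger sample, and use $\Pi_{\Lambda v,\gamma_2e/\rho,\mathbf 1}$ in the smaller. The bound (S8) holds.

Count arrays in the smaller sample with fewer than $q$ observations have an empty cell. By Lemma S2(b), their probabilities are free of $\rho$. By (S6) and Lemma S2(c),
$$H^2\le Ckv^q\eta^2\le C\eta^2/r_2^2.$$

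**Case 3: $\Lambda u<1$.** Independently, make each other stratum a decoy with probability $\pi_0$, using the prior $\Pi_{1,0,\mathbf 1}\otimes\Pi_{1/R,0,\mathbf 1}$. Otherwise draw its label and parameters from

$$
\sum_{\xi=-1}^1P_\xi\ \Pi_{\tau,\,\xi\gamma_1e,\,\mathbf 1}\otimes\Pi_{\tau/R,\ \xi\gamma_2e/\rho,\ w^\xi},\tag{S10}
$$
where
$$
P_0=\tfrac12,\qquad P_{\pm1}=\tfrac14,\qquad w^{\pm1}=(1,\rho,\rho^2),\qquad w^0=(1,2-\rho,2-\rho^2).
$$

Since $\sum_\xi P_\xi w^\xi=\mathbf 1$, Lemma S2(a) shows that (S10) has mass one. The labels $\xi\ne0$ have mass at least $1/4$. Each stratum is therefore active with probability at least $1/8$, and (S8) holds with probability at least $0.9$.

Let $\mathbf n$ and $\mathbf n'$ be the count arrays in the larger and smaller samples, with totals $i$ and $j$. Their probability under (S10) is

$$
\frac{\tau^{i+j}R^{-j}}{\Xi_\tau\Xi_{\tau/R}\,\mathbf n!\,\mathbf n'!}\Psi_\rho,\qquad
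\Psi_\rho=\sum_\xi P_\xi J_{\mathbf n}(\xi\gamma_1e,\mathbf 1)J_{\mathbf n'}(\xi\gamma_2e/\rho,w^\xi).
$$

We claim that $\Psi_\rho$ is free of $\rho$ unless both $j\ge q$ and $i+j\ge3q$.

If $j<q$, then $m(\mathbf n')=0$. The second factor is constant by Lemma S2(b), whatever the value of $i$.

If $i+j<3q$, write $m=m(\mathbf n)$ and $m'=m(\mathbf n')$, so that $m+m'\le2$. The first factor is a polynomial in $\xi$ of degree at most $m$. The second is $w^\xi_{m'}$ times a polynomial in $\xi/\rho$ of degree at most $m'$. A term in $\xi^2$ can arise only if $m+m'=2$, and then only from the two leading coefficients. The product therefore has the form
$$
w^\xi_{m'}\{c_0+c_1(\rho)\xi+c_2\rho^{-m'}\xi^2\},
$$
where $c_0$ and $c_2$ are free of $\rho$. On averaging over $\xi$, the linear term cancels by symmetry. The weight $w^{\pm1}_{m'}=\rho^{m'}$ cancels the factor $\rho^{-m'}$. Hence $\Psi_\rho=c_0+c_2/2$, which proves the claim.

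For the remaining pairs of arrays, Lemma S2(c) gives $|\Psi_{1+\eta}-\Psi_1|\le C^{i+j}\eta$. The decoys give each such pair probability at least $\pi_0R^{-j}C^{-i-j}/(\mathbf n!\,\mathbf n'!)$. Since $\tau\le1\le R$,

$$
H^2\le\frac{k\eta^2}{\pi_0}\sum_{j\ge q,\ i+j\ge3q}\frac{C^{i+j}\tau^{2(i+j)}R^{-j}}{\mathbf n!\,\mathbf n'!}
\le C\eta^2\frac{k^2u^{6q}R^{-q}}{N\wedge k}=\frac{C\eta^2}{r_2^2}.
$$

In Cases 2 and 3, Lemma S3 with $\eta=c(1\wedge r_2)$ completes the proof. ∎
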